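# Burn Half: The Price of Contingency in Shill-Proof Fees for Parallel Execution

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel blockchain would like to bill users only for the objects they use, cover its execution time, and make fake (*shill*) transactions unprofitable. We determine how closely such fees can track the makespan when transactions are *contingent*, meaning that their accesses depend on state. We consider $n$ cores, unit-time transactions, and a scheduler that keeps a fraction $\gamma$ of all fees while the rest is burned. Shills are assumed to preserve the accesses and relative order of honest transactions.

There is a threshold at $\gamma=1/2$. If at least half is burned, an explicit mechanism collects between one and three times the makespan of any block in its listed order. It works for arbitrary programs, needs neither access lists nor pre-execution, and is shill-proof for the scheduler and for single-transaction users. If less is burned, every mechanism that covers execution and resists scheduler shills overcharges some block by a factor of at least $(2-1/\gamma)n$, even with unlimited pre-execution. For every $\gamma$, the optimal factor is within $2$ of $\max\{1,(2-1/\gamma)n\}$.

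For fixed $\gamma>1/2$ and programs that access at most $k$ objects in $d\ge2$ adaptive stages, the optimal factor is $\Theta\big(n^{1-(1-\gamma)^{d-1}}\big)$. Here the constants depend on $k,d,\gamma$, and the scheduler may pre-execute and reorder. Non-contingent programs admit a factor $O(k)$ with no burning.

## 1 Introduction

A block of independent transactions runs $n$ times faster on $n$ cores, and its users should see that saving in their fees. Acilan et al. [1] proposed mechanisms that tie gas to the makespan of a block. Wadhwa, Yaish, Zhang and Nayak [14] then identified two obstacles. A contingent transaction may leave declared objects unused, so either its user overpays or the scheduler loses revenue. In addition, fees that depend on the rest of the block invite shills. Their object-weighted mechanism (OW-TFM) responds by making each fee independent of the current block and charging a fraction $\alpha$ of the price of unused objects.

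This leaves their motivating question open: *can shill-proof fees follow the actual cost of parallel execution when users pay only for what they use?* We answer it in terms of the burn rate and the amount of contingency.

**Contingency Hides Contention.** Contingency causes a problem that persists even if every declaration is ignored. Our running example is a ticket sale that keeps its count on pages. A purchase reads a header to find the current page and increments that page. If the page is full, it advances the header instead. Each purchase depends on the previous one, in any order. Yet the same accesses, made by non-contingent transactions, could be rearranged into a highly parallel schedule. A mechanism must therefore charge for an unfavorable *order*, and this gives the scheduler a reason to manufacture one with shills.

**Why One Half.** In a chain of dependent transactions, deleting either the odd members or the even members can remove every conflict. Either half could be the scheduler's shills, so each must pay about a $\gamma$ fraction of the chain's cost. This is impossible when $\gamma>1/2$, unless conflict-free transactions are already expensive. We show that this is the only obstruction, and we quantify how much of it programs of bounded depth can realize.

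**Contributions.** Call a mechanism *solvent* if every workload has an order whose fees cover its makespan. Its *overcharge* is the largest ratio of fees to makespan. Serial gas has overcharge $n$. The table gives the least overcharge of a solvent, scheduler shill-proof mechanism that sees only used objects, for unit-time transactions.

| Programs | $\gamma\le 1/2$ | $\gamma>1/2$ |
|---|---|---|
| Non-contingent, at most $k$ objects | at most $3$ | at most $2k+2$ |
| $d$ stages, at most $k$ objects, $2\le d\le k$ | at most $3$ | $\Theta_{k,d,\gamma}\big(n^{1-(1-\gamma)^{d-1}}\big)$ |
| Arbitrary | at most $3$ | $(2-1/\gamma)n+O(1)$ |

1. We prove the lower bounds for all such mechanisms and all schedulers (Theorems 1 and 2). Two-object programs already force overcharge $\Omega(n^\gamma)$ for every fixed $\gamma>1/2$.
2. We introduce *certificate fees*, which bill a uniformly random strongest witness that the block is slow. They give the first column and the last row without pre-execution (Theorem 3).
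3. We match the bounded-depth exponent with a fee on bursts of writes and a pre-executing scheduler (Theorem 4). All these upper bounds are also shill-proof for users with one real transaction.
4. We extend the threshold to arbitrary running times (Theorem 5). The overcharge for $\gamma\le1/2$ is then at most $4$ against scheduler shills. With user shills as well, it is at most logarithmic in the range of running times.

**Outline.** Section 2 reviews related work and Section 3 gives the model. Section 4 proves the lower bounds, and Sections 5 and 6 match them. Section 7 relaxes the model. Section 8 discusses limitations.

## 2 Related Work

**Fees for Parallel Execution.** Our framework comes from [1, 14]. Acilan et al. assume that access sets are known. Wadhwa et al. show that scheduler shill-proofness, without burning, is incompatible with total gas being exactly the makespan. Their proof uses $n+1$ independent transactions and does not exclude a constant-factor approximation.

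Two further results of [14] may appear to conflict with ours. Their risk trade-off concerns the fee a transaction *could* have paid, whereas solvency concerns the time the block *did* take. Their independence theorem for user-friendly mechanisms relies on shills that under-execute and pay nothing. In our mechanisms unused declarations affect no fee, and every included transaction pays.

Amores-Sesar et al. [3] prove impossibilities for proposers that lack the current state. Our lower bounds allow the scheduler to know everything. Heimbach et al. [9] measure how state affects accesses in practice.

**Burning and Cost Sharing.** Burning is a standard defense against fake bids [6, 12]. Those works study auctions for block space, while we study the measurement of execution cost. Without burning, scheduler shill-proofness is a core condition. Core and cross-monotonic cost shares for makespan are studied in [4, 5], for fixed jobs.

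**Execution and Borrowed Tools.** Optimistic engines discover conflicts at run time [7, 10]. Our engine in Section 5 uses the familiar device of committing a valid prefix, and Section 7 uses a critical-chain argument in the style of Graham [8].

Wattenhofer and Widmayer [15] spread the load of a sequential counter over a tree whose nodes change hands, and bound that load from below by following one pending operation. These ideas inspired our odometer and our analysis of a pending transaction. Lemma 3 is a weighted form of a known fact about digraphs [2, 13]. The probability of lying on a strongest certificate resembles the criticality index of project scheduling [11].

## 3 Model

**Transactions.** There are $n\ge2$ cores. A transaction is a deterministic program that takes one unit of time, an assumption we lift in Section 7. It proceeds in *stages*, and the objects accessed in a stage are determined by the values read in earlier stages. At the end it writes some of the objects it accessed.

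A transaction has *depth* $d$ and *width* $k$ if it always uses at most $d$ stages and at most $k$ objects. It is *non-contingent* if its accessed and written sets are fixed.

**Traces.** A *workload* is a finite set of transactions with an initial state. Running it in some order gives each transaction $i$ a *footprint* $(A_i,W_i)$, where $A_i$ is the accessed set and $W_i\subseteq A_i$ is the written set. The *trace* $\sigma$ is the ordered list of transaction identifiers and footprints. We write $N=|\sigma|$, and $\sigma_H$ for the sub-trace on a set $H$.

Every trace is also produced by non-contingent transactions with the same footprints. For these, deleting transactions produces exactly the sub-traces.

**Conflicts and Makespan.** Two transactions *conflict* if one writes an object that the other accesses. The *makespan* $v(\sigma)$ is the least number of consecutive conflict-free groups of size at most $n$ into which $\sigma$ can be cut. We call the groups *rounds*. The least $v(\sigma)$ over all orders is the optimal makespan of the workload.

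**Fees.** A transaction fee mechanism (TFM) assigns a fee $f_\sigma(i)\ge0$ to each transaction of each trace. Write $f_\sigma(S)=\sum_{i\in S}f_\sigma(i)$, and let $F(\sigma)$ be the total. The price of gas is uniform, and one round of the whole machine is worth $1$.

Fees may depend on the entire trace, including its order, but not on unused declarations. Every TFM in this sense has zero user risk in the terminology of [14].

The scheduler keeps a fraction $\gamma\in(0,1]$ of the fees. Throughout,
$$\beta=1-\gamma,\qquad q=1/\gamma,\qquad c=2-q .$$

### 3.1 Adversarial Model

An adversary may place shills at any positions. Following the assumption of [14] that shills do not change honest executions, we take honest transactions to keep their footprints and relative order.

**Definition 1 (Shill Proofness).** Consider every trace $\sigma$ and every partition of it into honest transactions $H$ and shills $S$. A TFM is *scheduler shill-proof* if always
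$$\gamma\big(f_\sigma(H)-F(\sigma_H)\big)\le(1-\gamma)f_\sigma(S).$$
It is *user shill-proof* if always $f_{\sigma_H}(i)\le f_\sigma(i)+f_\sigma(S)$ for every $i\in H$.

The scheduler condition is the fee-based condition of [14], applied to total revenue. It is equivalent to
$$\gamma\big(F(\sigma)-F(\sigma_H)\big)\le f_\sigma(S).\tag{1}$$
Both conditions are preserved under nonnegative linear combinations of mechanisms. A flat fee satisfies both.

### 3.2 Solvency and Overcharge

**Definition 2.** A TFM is *solvent* for a class of programs if every workload in the class has an order whose trace satisfies $F(\sigma)\ge v(\sigma)$. It has *overcharge* $\rho$ if $F(\sigma)\le\rho\,v(\sigma)$ for every trace.

For a class of width $k$, Definitions 1 and 2 refer only to traces with at most $k$ objects per footprint.

Solvency lets the scheduler use unlimited computation to choose the order. Overcharge compares fees with the makespan of the listed order, which may exceed the optimum. Both choices strengthen our lower bounds. Solvency for a single transaction implies $\rho\ge1$.

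## 4 Hidden Contention

We first show that, when less than half is burned, a trace cannot cost much more than its parts.

**Lemma 1 (Splitting).** Let $\gamma>1/2$ and let the TFM be scheduler shill-proof. Partition $\sigma$ into $r$ sub-traces whose total fees, each computed alone, have average $\bar F$. Then
$$F(\sigma)\le\frac2c\,r^{q}\,\bar F .$$
If $r=2$, then $F(\sigma)\le 2\bar F/c$.

*Proof.* Let $U$ be a union of $j\ge2$ parts. Apply (1) to $\sigma_U$ with each of its parts $P$ as the shill set, and sum:
$$\sum_P\big(F(\sigma_U)-F(\sigma_{U\setminus P})\big)\le qF(\sigma_U).$$
Let $G_j$ be the average total fee over all unions of $j$ parts. Averaging the inequality gives $(j-q)G_j\le jG_{j-1}$. In particular $G_2\le 2G_1/c$.

For $j\ge3$, since $1\le q<2$, Bernoulli's inequality gives
$$\frac j{j-q}=1+\frac q{j-q}\le1+\frac q{j-2}\le\Big(\frac{j-1}{j-2}\Big)^q .$$
The product telescopes, so $G_r\le(2/c)(r-1)^qG_1$ for $r\ge2$. The case $r=1$ is immediate. ∎

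### 4.1 Arbitrary Programs

**Theorem 1.** Let $\gamma>1/2$. Every scheduler shill-proof TFM that is solvent for all programs has overcharge at least $(2-1/\gamma)n$.

*Proof.* We build $N=2n$ transactions whose conflict graph is a path in every order. Transaction $u$ has mailboxes $m(u,1),\dots,m(u,N-1)$, all initially blank.

It reads them in decreasing order and stops at the first nonblank one, which holds a set $D$ of transactions. If all are blank, it sets $D=\emptyset$. It then writes $D\cup\{u\}$ to $m(u',|D|+1)$ for each $u'\notin D\cup\{u\}$.

By induction, the transaction in position $t$ finds $D$ equal to the set of its $t-1$ predecessors. So $m(u,t)$ is written only when $u$ comes after position $t$, and then only by the transaction in position $t$. The only other transaction that can access it is $u$, which does so exactly when its position is at most $t+1$. Hence two transactions conflict exactly when they are consecutive.

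Every order therefore has $v(\sigma)=2n$, and by solvency some order has $F(\sigma)\ge2n$. Its odd positions form a conflict-free trace of $n$ transactions, which costs at most $\rho$. So do its even positions. Lemma 1 gives $2n\le2\rho/c$. ∎

### 4.2 Programs of Bounded Depth

The mailbox programs access up to $4n$ objects. We next use programs that access only $d$.

**Definition 3 (Odometer).** Fix $d\ge2$ and integers $s_1,\dots,s_{d-1}\ge2$. Let $P_0=1$ and $P_j=s_1\cdots s_j$. There is a root object at level $d$, and objects $o_j[x]$ at level $j$ for $1\le j<d$ and $x\ge0$. All start at $0$. The workload consists of $N=nP_{d-1}$ copies of this program:

1. Read $x_d$ from the root.
2. For $j=d-1,\dots,1$, read a digit $y_j$ from $o_j[x_{j+1}]$ and set $x_j=s_jx_{j+1}+y_j$.
3. Increment the object just read at the lowest level $j$ with $y_j<s_j-1$. If there is no such level, increment the root.

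The program has depth and width $d$. It counts in mixed radix, and a carry moves the lower digits to fresh objects that already hold $0$. By induction, the copy in position $m+1$ accesses the root and $o_j[\lfloor m/P_j\rfloor]$ for each $j<d$. It writes at the largest level $j\le d$ for which $P_{j-1}$ divides $m+1$.

Let $C_j$ be the set of copies that write at level $j$. Three facts hold in every order.

- **(O1)** Each copy writes an object that the next copy accesses. Hence $v(\sigma)=N$.
- **(O2)** For $j<d$, the members of $C_j$ write $N/P_j$ objects, each $s_j-1$ times. A member accesses only one level-$j$ object, so two members conflict only if they write the same one. Hence $C_j$ splits into $s_j-1$ conflict-free sub-traces of size $N/P_j$, which is a multiple of $n$.
- **(O3)** $|C_d|=N/P_{d-1}$.

**Theorem 2.** Let $\gamma>1/2$ and $d\ge2$. Every scheduler shill-proof TFM that is solvent for programs of depth $d$ and width $d$ has overcharge
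$$\rho\ge\frac{c^2}{4d^2}\,n^{1-\beta^{d-1}} .$$

*Proof.* Let $X=n^{\beta^{d-1}}$ and $z_j=n^{\gamma\beta^{d-1-j}}$, with $0^0=1$. Use the odometer with $s_j=\lfloor z_j\rfloor+1$. The exponents telescope, so
$$P_j\ge z_1\cdots z_j=\frac{z_j^q}{X}.$$
Thus $(s_j-1)^q/P_j\le X$ for $j<d$, and $P_{d-1}\ge n/X$.

Take an order with $F(\sigma)\ge N$. For $j<d$, each sub-trace in (O2) costs at most $\rho N/(nP_j)$. By Lemma 1,
$$F(\sigma_{C_j})\le\frac2c(s_j-1)^q\frac{\rho N}{nP_j}\le\frac2c\cdot\frac{\rho NX}{n}.$$
By (O3), $F(\sigma_{C_d})\le\rho|C_d|\le\rho NX/n$.

Applying Lemma 1 to the partition $C_1,\dots,C_d$ now gives $N\le(2/c)^2d^q\rho NX/n$. The claim follows because $q<2$. ∎

**Example 1 (Running Example: The Ticket Sale).** The sale is the odometer with $d=2$. Take $n=4$ and $s_1=3$. Twelve purchases need twelve rounds. Their trace splits into two conflict-free groups of four page writers and one group of four header writers. Taken alone, these need $1+1+4$ rounds. With no burning, (1) says that no group pays more in the block than it would alone. Hence $12\le6\rho$.

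The same workload defeats every mechanism that ignores order, whatever it burns.

**Proposition 1.** Suppose that $F(\sigma)$ is unchanged when $\sigma$ is permuted. If the TFM is solvent for programs of depth $2$ and width $2$, its overcharge is at least $n$.

*Proof.* Take $d=2$ and $s_1=s$, so $N=ns$. By (O2) and (O3), some permutation of the trace has makespan at most $s-1+n$. Thus $ns\le\rho(s-1+n)$. Let $s\to\infty$. ∎

This covers every rescaling of the Shapley, time-proportional and weighted-area mechanisms of [1], applied to used sets. It also covers OW-TFM with $\alpha=0$ at any fixed prices. In the worst case, none of them improves on serial gas.

## 5 Certificate Fees

A block is slow because some sub-trace witnesses that it must be. We charge that sub-trace, breaking ties uniformly.

**Definition 4.** A *certificate rule* designates certain traces, including the empty one, as certificates. A certificate *of* $\sigma$ is a set of transactions whose sub-trace is a certificate. The rule has *fragility* $\lambda$ if deleting any $s$ members from a certificate of size $m$ leaves a set that contains a certificate of size at least $m-\lambda s$.

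Let $\Lambda(\sigma)$ be the largest size of a certificate of $\sigma$. Let $\mu_\sigma(i)$ be the probability that $i$ belongs to a uniformly random certificate of that size. Note that $\sum_i\mu_\sigma(i)=\Lambda(\sigma)$.

**Lemma 2.** For a rule of fragility $\lambda$, every partition $(H,S)$ of $\sigma$, and every $i\in H$,
$$\Lambda(\sigma)-\Lambda(\sigma_H)\le\lambda\,\mu_\sigma(S),\qquad|\mu_\sigma(i)-\mu_{\sigma_H}(i)|\le\mu_\sigma(S).$$
In particular, the fee $\mu$ is user shill-proof, and it is scheduler shill-proof when $\gamma\le1/\lambda$.

*Proof.* Let $K$ be a uniformly random maximum certificate of $\sigma$. Fragility gives $\Lambda(\sigma_H)\ge\Lambda(\sigma)-\lambda|K\cap S|$. Taking expectations proves the first inequality.

Let $z=\Pr[K\cap S\ne\emptyset]$, so $z\le\mu_\sigma(S)$. The certificates of $\sigma_H$ are exactly the certificates of $\sigma$ that avoid $S$. If $z<1$, then $K$ conditioned on avoiding $S$ is a uniformly random maximum certificate of $\sigma_H$. So for any value of $z$,
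$$\mu_\sigma(i)=(1-z)\mu_{\sigma_H}(i)+zy\quad\text{for some }y\in[0,1].$$
The two probabilities therefore differ by at most $z$. ∎

### 5.1 The Ladder TFM

A *ladder* is a sequence $a_1<b_1<a_2<b_2<\dots<a_m<b_m$ in which each $a_j$ conflicts with $b_j$. Its size is $2m$. Deleting a member destroys one pair, so ladders have fragility $2$.

**Definition 5 (Ladder TFM).** Let $p=\max\{1/n,\,c\}$. With $\mu$ defined by ladders, charge
$$f_\sigma(i)=p+(1-p)\Big(\mu_\sigma(i)+\frac1N\Big).$$

The fee is deterministic and computable in polynomial time. Ladders are paths in an acyclic graph with an opening and a closing copy of each transaction, and longest paths can be counted by dynamic programming.

We pair the fee with a simple engine. In each round, it runs the next $n$ transactions, or all that remain, on the committed state. It commits the longest prefix whose runs are pairwise non-conflicting and discards the other runs.

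**Theorem 3.** For every $\gamma\in(0,1]$, the Ladder TFM is user and scheduler shill-proof. For every workload and every order, the engine finishes in exactly $v(\sigma)$ rounds, and
$$v(\sigma)\le F(\sigma)\le\big(\max\{1,cn\}+2\big)\,v(\sigma).$$
In particular, the overcharge is at most $3$ when $\gamma\le1/2$.

*Proof.* **Engine.** A committed run accesses nothing written earlier in its round, so it is the true run of its transaction.

Suppose a round stops at $b$ because the speculative run of $b$ conflicts with the committed prefix. We claim that the true run of $b$ does too. If the speculative run accesses no object written by the prefix, the two runs coincide. Otherwise, consider the first stage in which it accesses such an object. All earlier stages read correct values, so the true run accesses that object as well.

Each round is thus the longest admissible prefix of the remaining trace. Sub-intervals of admissible groups are admissible, so this greedy partition is optimal and has $v(\sigma)$ rounds.

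**Solvency.** The total fee is $F(\sigma)=pN+(1-p)(\Lambda+1)$. Suppose $u$ rounds other than the last have fewer than $n$ members. Each contains a transaction that conflicts with the first transaction of the next round. Every second one of these $u$ pairs gives a ladder, so $\Lambda\ge u$.

A full round collects $pn\ge1$ in flat fees. Each of the at most $u+1$ other rounds collects at least $p$ in flat fees, and can be assigned $1-p$ from the second term. Hence $F(\sigma)\ge v(\sigma)$.

**Overcharge.** The round number never decreases along a ladder, and it increases within each pair. So $\Lambda\le2(v-1)$. Since $N\le nv$, we get $F(\sigma)\le(pn+2)v$.

**User shills.** The flat fee and $\mu$ are user shill-proof. So is the term $1/N$, because $1/|H|\le(1+|S|)/(|H|+|S|)$.

**Scheduler shills.** Inequality (1) is trivial if $H$ is empty. Otherwise, write $\mu=\mu_\sigma(S)$, so that $\mu\le|S|$. Lemma 2 gives
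$$F(\sigma)-F(\sigma_H)\le p|S|+2(1-p)\mu,$$
while $f_\sigma(S)\ge p|S|+(1-p)\mu$. Therefore
$$f_\sigma(S)-\gamma\big(F(\sigma)-F(\sigma_H)\big)\ge(1-\gamma)p|S|+(1-2\gamma)(1-p)\mu\ge(1-2\gamma+\gamma p)\mu .$$
This is nonnegative because $p\ge2-1/\gamma$. ∎

Theorems 1 and 3 place the optimal overcharge for arbitrary programs between $\max\{1,cn\}$ and $\max\{1,cn\}+2$.

**Remark 1.** The Ladder TFM also satisfies the per-transaction scheduler condition of [14]. By Lemma 2, an honest fee rises by at most $(1-p)\mu_\sigma(S)$. The shills pay at least $\mu_\sigma(S)$, and $\gamma(1-p)\le1-\gamma$.

**Example 2 (Running Example: Pricing the Sale).** Let $\gamma=1/2$ and $n=4$. The twelve purchases form a single ladder, so each pays $17/16$. The block collects $12.75$ for twelve rounds. Twelve independent transfers would pay $5/16$ each, or $3.75$ for three rounds.

### 5.2 Non-Contingent Programs

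A *co-writer certificate* is a set that has at most one member, or whose members all write a common object. This rule has fragility $1$. Moreover $\Lambda(\sigma)\le v(\sigma)$, because co-writers occupy different rounds.

**Proposition 2.** For non-contingent programs of width $k$ and every $\gamma$, the co-writer fee $1/n+(2k+1)\mu_\sigma(i)$ is solvent, user and scheduler shill-proof, and has overcharge $2k+2$.

*Proof.* Shill-proofness follows from Lemma 2. The overcharge follows from $N/n\le v$ and $\Lambda\le v$.

For solvency, direct each conflict toward a transaction that writes an object accessed by the other. Out-degrees are at most $k\Lambda$. Every subgraph therefore has a vertex of degree at most $2k\Lambda$, and the conflict graph has a coloring with $2k\Lambda+1$ colors. Running the color classes in turn takes at most $N/n+2k\Lambda+1\le F$ rounds. ∎

At bounded width, then, the need to burn comes entirely from contingency.

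## 6 The Optimal Exponent at Bounded Depth

Fix $\gamma>1/2$ and $2\le d\le k$. Set
$$\delta=\beta^{d-1}<\tfrac12,\qquad X=n^\delta,\qquad R=n^{1-\delta}.$$

The odometer leaves two kinds of evidence. Its root is written repeatedly, and its other objects are written in bursts. We charge for both, and then show that every slow workload of depth $d$ can be made to leave as much evidence.

A *window* is a set of $n$ consecutive integers, viewed as positions. It may overhang the ends of the trace. Let $w_I(o)$ count the transactions in window $I$ that write $o$. Define
$$\varphi_\sigma(i)=\frac1n\sum_{I\ni i}\ \sum_{o\in W_i}w_I(o)^{q-1},\qquad\Phi(\sigma)=\sum_i\varphi_\sigma(i)=\frac1n\sum_I\sum_o w_I(o)^q .$$

**Definition 6 (Burst TFM).** With $\mu$ and $\Lambda$ defined by co-writer certificates, let
$$g_\sigma(i)=\frac{k+\varphi_\sigma(i)}X+R\,\mu_\sigma(i),\qquad G=\sum_ig_\sigma(i)=\frac{kN+\Phi}X+R\Lambda .$$
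Charge $f_\sigma(i)=4(3k)^d\,g_\sigma(i)$.

**Theorem 4.** For programs of depth $d$ and width $k$, the Burst TFM is solvent, is user and scheduler shill-proof, and has overcharge at most $16k(3k)^d\,n^{1-\beta^{d-1}}$. An order witnessing solvency can be found with polynomially many pre-executions.

We prove the three properties in turn.

### 6.1 Shill Proofness and Overcharge

Lemma 2 handles the term $R\mu$, so it suffices to consider the fee $k+\varphi$.

Fix $i\in H$. Pair each window $I\ni i$ of $\sigma$ with the window $I'$ of $\sigma_H$ that has $i$ in the same slot. Every honest member of $I$ lies in $I'$, and $I'$ has at most $|S|$ other members.

**User shills.** We have $w_{I'}(o)\le w_I(o)+|S|$. The function $x^{q-1}$ is nondecreasing and $1$-Lipschitz on $[1,\infty)$. Hence $\varphi_{\sigma_H}(i)\le\varphi_\sigma(i)+k|S|$. The shills pay at least $k|S|$, which covers the difference.

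**Scheduler shills.** Let $h_I(o)$ count the honest writers of $o$ in $I$. The pairing gives $w_{I'}(o)\ge h_I(o)$. Summing over $i\in H$ yields
$$\Phi(\sigma_H)\ge\frac1n\sum_I\sum_oh_I(o)^q .$$
By convexity, $w^q-h^q\le q(w-h)w^{q-1}$. Thus $\Phi(\sigma)-\Phi(\sigma_H)\le q\,\varphi_\sigma(S)$, which is (1) for $\varphi$.

**Overcharge.** Fix an optimal partition into rounds, and let $r_I$ count the rounds that meet $I$. Then $w_I(o)\le r_I$ and $\sum_ow_I(o)\le kn$. Since $q\le2$, we have $\sum_ow_I(o)^q\le kn\,r_I$.

Each round meets fewer than $2n$ windows, so $\Phi\le2knv$. Therefore $G\le(3k+1)Rv\le4kRv$.

### 6.2 The Scheduler

**Lemma 3 (cf. [2, 13]).** A digraph with positive vertex weights has an independent set that, together with its out-neighbors, carries at least half of the total weight.

*Proof.* Let $y$ denote weight. The sums $\sum_ay(a)\,y(N^+(a))$ and $\sum_ay(a)\,y(N^-(a))$ are equal, since both add $y(a)y(b)$ over all arcs $ab$. So some vertex $a$ has $y(N^+(a))\ge y(N^-(a))$. Select $a$, delete it with all its neighbors, and repeat. Each step covers at least half of the weight it deletes. ∎

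Give every transaction weight $1$. In each round, the scheduler does the following.

1. It pre-executes all pending transactions on the current state. It draws an arc from $a$ to $b\ne a$ if $a$ writes an object that $b$ accesses.
2. It finds a set $J$ as in Lemma 3. This set is conflict-free.
3. If $|J|\ge X$, it commits $\lceil X\rceil$ members of $J$, and the round is *wide*. Otherwise it commits $J$ and halves the weights of the out-neighbors of $J$, and the round is *narrow*.

Let $\sigma$ be the resulting trace and $T$ the number of rounds. Then $v(\sigma)\le T$.

Fix a transaction $z$ committed in the last round. An earlier round *hits* $z$ if it writes an object that $z$ accessed in that round's pre-execution. Let $U$ be the number of hits.

At most $N/X$ rounds are wide. Each narrow round multiplies the total pending weight by at most $3/4$. At the start of the last round, the weight of $z$ is at least $2^{-U}$. Hence
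$$2^{-U}\le N(3/4)^{T-1-N/X}.$$
We have $\log_2(4/3)>1/3$ and $\log_2N\le2\sqrt n+N/n\le2R+N/X$. It follows that
$$T\le3U+4N/X+7R\le3U+7G.\tag{2}$$

### 6.3 Hits Leave Bursts

The *level* of a hit is the first stage of $z$ that contains an object written in that round. Choose one write to such an object as the hit's *witness*. A hit of level $\ell$ does not change which objects $z$ accesses in stages $1,\dots,\ell$. A round that does not hit $z$ does not change its run at all.

For a sequence of hits, define its *mass* as
$$Q=\sum_o(\text{number of its witnesses on }o)^q .$$
Since $q\ge1$, the masses of disjoint subsequences sum to at most $Q$.

**Lemma 4.** Let $1\le e\le d-1$. If $u$ consecutive hits all have level greater than $d-e$ and have mass $Q$, then
$$u\le(3k)^e\,Q^{1-\beta^e}.$$

*Proof.* Assume $u\ge1$, so that $Q\ge1$. Throughout the sequence, stage $d-e+1$ accesses the same set of at most $k$ objects. Each object has at most $Q^\gamma$ witnesses. So the number $y$ of hits of level exactly $d-e+1$ is at most $kQ^\gamma$. This proves the case $e=1$.

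For $e>1$, the remaining hits form $m\le y+1\le2kQ^\gamma$ consecutive runs, with masses $Q_1,\dots,Q_m$. Put $\varepsilon=\beta^{e-1}$. By induction and Hölder's inequality,
$$u-y\le(3k)^{e-1}\sum_jQ_j^{1-\varepsilon}\le(3k)^{e-1}m^\varepsilon Q^{1-\varepsilon}\le2k(3k)^{e-1}Q^{1-\beta^e}.$$
The last step uses $1-\varepsilon+\gamma\varepsilon=1-\beta^e$. Adding $y\le kQ^\gamma\le kQ^{1-\beta^e}$ completes the induction. ∎

*Proof of solvency in Theorem 4.* Cut the positions of $\sigma$ into at most $2N/n+1$ *segments* of length at most $\lceil n/2\rceil$. Each segment lies inside at least $n/2$ windows. By superadditivity of $x^q$,
$$\sum_{\text{segments }E}\ \sum_ow_E(o)^q\le2\Phi,$$
where $w_E(o)$ counts the writes to $o$ in $E$.

The first stage of $z$ is fixed, so there are at most $k\Lambda$ hits of level $1$. Remove them, cutting the sequence of hits at each one. Also cut wherever the witnesses pass to a new segment. This leaves at most
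$$m=2N/n+1+k\Lambda$$
runs. Witnesses are distinct writes, and each run has its witnesses in one segment. So the masses of the runs sum to at most $2\Phi$.

Lemma 4 with $e=d-1$ and Hölder's inequality give
$$U\le k\Lambda+(3k)^{d-1}m^\delta(2\Phi)^{1-\delta}.$$
Our parameters satisfy $R^\delta=X^{1-\delta}$. Therefore
$$m^\delta(2\Phi)^{1-\delta}=(Rm)^\delta\Big(\frac{2\Phi}X\Big)^{1-\delta}\le Rm+\frac{2\Phi}X\le\frac{2N+2\Phi}X+(k+1)R\Lambda\le2kG .$$
Hence $U\le kG+2k(3k)^{d-1}G\le(3k)^dG$. Substituting into (2),
$$v(\sigma)\le T\le\big(3(3k)^d+7\big)G\le4(3k)^dG=F(\sigma).\qquad∎$$

Theorems 2 and 4 determine the discount over serial gas. If a fixed fraction $\beta<1/2$ is burned, the best guaranteed discount at depth $d\ge2$ has order $n^{\beta^{d-1}}$. Each additional stage of contingency multiplies its exponent by $\beta$.

## 7 Beyond the Basic Model

### 7.1 Arbitrary Running Times

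Let the trace also record each transaction's running time $t_i>0$. Start each transaction as early as possible, subject to three conditions: its predecessor in the order has started, a core is free, and all earlier conflicting transactions have ended. Let $v(\sigma)$ be the time at which all have finished.

For unit times this is the earlier definition, so our lower bounds still apply.

**Theorem 5.** Let $\gamma\le1/2$.

1. For arbitrary running times, some scheduler shill-proof TFM satisfies $v(\sigma)\le F(\sigma)\le4v(\sigma)$ on every trace.
2. For running times in $[1,\tau]$, some user and scheduler shill-proof TFM satisfies $v(\sigma)\le F(\sigma)\le(4\lceil\log_2\tau\rceil+9)\,v(\sigma)$ on every trace.

*Proof.* We first find positions $a_1<b_1\le a_2<b_2\le\dots\le a_m$, with $a_j$ conflicting with $b_j$ for $j<m$, such that
$$v(\sigma)\le\frac1n\sum_it_i+\sum_{j=1}^mt_{a_j}.\tag{3}$$

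Let $a_m$ finish last, and walk backward from it. While the current transaction has a positive start time, let $b$ be the first position with that start time. There are two cases.

- A conflicting $a<b$ ends exactly when $b$ starts. Record the pair $(a,b)$ and move to $a$.
- Otherwise, all cores are busy between the starts of $b-1$ and $b$. Move to $b-1$.

The fully busy intervals are disjoint and have total length at most $\sum_it_i/n$. This proves (3).

Taking every second pair from any subset of the recorded pairs gives a ladder. Conversely, the first members of the pairs in any ladder run at disjoint times, so their running times sum to at most $v(\sigma)$.

**Part 1.** Charge everyone $t_i/n$. Charge one longest transaction its running time. Finally, choose a ladder maximizing the sum of the times of its first members, and charge both members of each pair $(a,b)$ the amount $t_a$.

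The ladder charge is at most $2v$, so $F\le4v$. Either the odd or the even recorded pairs carry at least half of $\sum_{j<m}t_{a_j}$, so (3) gives $F\ge v$.

Deleting $S$ destroys only pairs that meet $S$. Each such pair contributes at most twice what $S$ pays for it. The other two charges fall by at most what $S$ pays for them. Hence $F(\sigma)-F(\sigma_H)\le2f_\sigma(S)$, which implies (1).

**Part 2.** For $0\le\ell\le\lceil\log_2\tau\rceil$, let class $\ell$ consist of the transactions with $t_i\in(2^{\ell-1},2^\ell]$. Each class has two certificate rules: ladders whose first members all lie in the class, and single members of the class. Charge $t_i/n$, plus $2^\ell\mu_\sigma(i)$ for each of these rules. The rules have fragility at most $2$, so Lemma 2 gives both forms of shill-proofness.

If $u$ recorded pairs have their first member in class $\ell$, that class has a ladder of size at least $u$. Its charge covers their terms in (3). A singleton charge covers $t_{a_m}$. Thus $F\ge v$.

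Each class's ladder charge is at most $4v$. The singleton charges sum to at most $4\max_it_i\le4v$. Adding $\sum_it_i/n\le v$ gives the upper bound. ∎

### 7.2 Other Burning Rules and Partial Refunds

**Remark 2 (Variable Burning).** Changing which part of the fee is burned does not move the threshold. Suppose the scheduler receives some amount $r(\sigma)$ with $\gamma F(\sigma)\le r(\sigma)\le F(\sigma)$, where $\gamma>1/2$. Shill-proofness then reads $r(\sigma)-r(\sigma_H)\le f_\sigma(S)$.

Summing over the parts of a partition bounds the total loss by $F\le qr$. So Lemma 1 holds with $r$ in place of $F$. Theorems 1 and 2 follow with their bounds multiplied by $\gamma$.

**Remark 3 (User Risk).** In the spirit of the risk division of [14], suppose a block pays $\alpha F(\sigma^{\rm decl})+(1-\alpha)F(\sigma)$, where $\sigma^{\rm decl}$ lists the declared footprints. Let $F$ be scheduler shill-proof with overcharge $\rho$, and let $\gamma>1/2$.

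For the mailbox workload, $F(\sigma^{\rm decl})\le\rho N$ and $F(\sigma)\le\rho N/(cn)$. Solvency for all programs therefore requires
$$\rho\ge\frac1{\alpha+(1-\alpha)/(cn)}.$$
For fixed $\gamma>1/2$ and large $n$, constant overcharge requires users to pay a constant fraction for objects they never use.

## 8 Conclusion and Discussions

For unit-time transactions, fees based only on used objects can be solvent, shill-proof and within a constant factor of the makespan, for any number of cores, exactly when at least half is burned. With less burning, neither pre-execution nor reordering restores a constant factor, even for two-object programs. The illustrative choice $\gamma=1/2$ in [14] lies exactly on this boundary.

**On Order.** Proposition 1 shows that fees must depend on order. Shill-proofness says that a scheduler earns no more with shills than it would from the same order without them. It does not say that the scheduler prefers the fastest order. For $\gamma\le1/2$, the Ladder TFM collects between $1$ and $3$ per round. This limits the gain from choosing how to fill a fixed time budget to a factor of $3$.

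**On the Adversary.** We do not treat shills that alter the control flow of honest transactions. User shill-proofness protects one real transaction at a time, and we do not prove the stronger Set Inclusion property of [1].

**On Bidding.** Our mechanisms measure gas at a uniform price, and a transaction's fee is known only after the block runs. Combining them with an auction for inclusion is a separate problem.

**On the Remaining Gaps.** We do not know whether the logarithm in Theorem 5 is necessary, or whether Theorem 4 can be achieved without pre-execution. We have not optimized the dependence on $k$ and $d$.

## Ethical Considerations

This work is theoretical and involves no deployed system or user data. The odometer shows how a contract could conceal contention from a usage-based fee, and the paper gives mechanisms that account for it.
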